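\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Oh}{\mathcal O}
\newcommand{\cond}{\mathscr K}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{\bf Relatively robust representations of nearly linear size for real quasiseparable matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\small {\bf Abstract.} We prove that every real $n\times n$ quasiseparable matrix $A$ of order $r$ is exactly a product of plane rotations, diagonal scalings and signed permutations, with $\Oh(rn\log^2n)$ parameters, that has the following property. Relative perturbations of size $\eta\le1/\gamma$ in all the parameters change $A$ into $(I+E)A(I+F)$ with $\|E\|,\|F\|\le\gamma\eta$, where $\gamma=\Oh(r\log^3n)$. Nothing is assumed about the signs, scaling, symmetry or conditioning of $A$. The parameters therefore determine every singular value to high relative accuracy. Up to a factor $\Oh(\gamma)$, solutions of linear systems and least squares problems are no more sensitive to them than to normwise perturbations of the right-hand sides. For nonsingular $A$, a randomized algorithm in exact arithmetic finds such a product, with one more factor $\log n$ in both bounds, in expected time nearly linear in $n$, apart from a factor $\log\log\kappa(A)$. For nonsingular linear systems alone, $\Oh(rn)$ parameters give a structured componentwise condition number within a factor $\Oh(rn\log n)$ of that of any other representation, for all right-hand sides at once.}
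\end{quote}

\section{Introduction}

A condition number depends on which numbers are regarded as the data of a problem. Consider the linear system with multiple right-hand sides
\begin{equation}\label{eq:mul}
AX=B,\qquad A\in\R^{n\times n},\quad B\in\R^{n\times m}.
\end{equation}
If $A=A(\Omega)$ is stored through a vector of parameters $\Omega$, then rounding perturbs $\Omega$ and not the entries of $A$. Different representations of one matrix can thus determine $X$ with very different accuracy.

This choice is always present for quasiseparable matrices, whose off-diagonal blocks have rank at most a small number $r$, called the order \cite{DV,EGH,VVM}. Band matrices and their inverses belong to this class. For $r=1$, Dopico and Pom\'es derived condition numbers of eigenvalues \cite{DP1} and of linear systems \cite{DP2} with respect to the quasiseparable generators and the Givens-vector parameters. Meng, Diao and Yu \cite{MDY} treated \eqref{eq:mul}. In these papers the Givens-vector representation is the better of the two, the two agree up to a factor $\Oh(n)$, and neither is worse than the entries by more than a factor $n$. Both can nevertheless be arbitrarily ill conditioned. This comparison leads to the question studied here: \emph{how well conditioned can a compact representation of a quasiseparable matrix be?}

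A very strong requirement is that small relative changes of the parameters act as small multiplicative perturbations:
\begin{equation}\label{eq:rr}
|\delta\Omega|\le\eta|\Omega|,\quad \gamma\eta\le1
\quad\Longrightarrow\quad
A(\Omega+\delta\Omega)=(I+E)A(I+F),\quad \|E\|,\|F\|\le\gamma\eta.
\end{equation}
Borrowing a term of Parlett and Dhillon \cite{PD}, we then call the representation \emph{relatively robust with constant $\gamma$}. Perturbations of this form change every singular value by a small relative amount, however large $\kappa(A)$ is \cite{EI}. Parameters that determine singular values so well are known for bidiagonal, Cauchy and totally nonnegative matrices, among others \cite{DK,Demmel,Koev}. Those results rest on sparsity patterns, sign patterns or product formulas. The dense singular value decomposition (SVD) serves for every matrix, but has $\Theta(n^2)$ parameters. We know of no earlier exact representation of subquadratic size with $\gamma$ independent of the matrix, even for general tridiagonal matrices.

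Our main result, Theorem \ref{th:main}, states that every real square matrix of order $r$ has a relatively robust representation with
\[
\Oh(rn\log^2n)\ \text{parameters}\qquad\text{and}\qquad \gamma=\Oh(r\log^3n).
\]
It is an exact factorization $A=UDV^\top$, where $D$ is diagonal, $V$ is orthogonal, $\kappa(U)\le2$, and $U$ and $V$ are stored as products of elementary factors. It is thus a rank-revealing decomposition in the sense of \cite{Demmel}. Products with $A$, and with $A^{-1}$ if it exists, cost $\Oh(rn\log^2n)$ operations. For $r<n$ the size is optimal up to the logarithms, because band matrices already have at least $rn$ free entries.

We give consequences for singular values, simple eigenvalues, least squares problems of any rank, and Sylvester equations with symmetric positive definite coefficients. Least squares problems and Sylvester equations were proposed for further study in \cite{MDY}. For \eqref{eq:mul} alone, with $A$ nonsingular, we show that $\Oh(rn)$ parameters suffice to come within a factor $\Oh(rn\log n)$ of the smallest possible componentwise condition number.

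The closest earlier work is the superfast divide-and-conquer eigensolver for Hermitian rank-structured matrices \cite{GE,Vogel,OX}. It also produces factors of nearly linear size. However, it yields an approximation of $A$ with an error measured against $\|A\|$, which does not control the small eigenvalues. Exact structured QR and ULV factorizations \cite{CGP,CO,DV} choose their elimination order to keep the structure, and need not reveal the singular values. Our proof shows that an \emph{arbitrary} pivot order costs only a factor $\log n$ in size, and then applies a good pivot order to a power of $A^\top A$. The pivot order comes from a coupling argument of the kind used by Shah and Urschel \cite{SU} for Gaussian elimination. Sharpening a rank-revealing factorization by powers is familiar from \cite{GM,HMT}.

Three restrictions should be kept in mind. The pattern of the elementary factors depends on $A$. The perturbed matrix in \eqref{eq:rr} keeps this pattern, but need not have order $r$. Finally, the conversion from generators is analyzed in exact arithmetic only, and no conversion can restore accuracy already lost in the input.

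Section \ref{sec:pre} collects basic facts and defines the representations. Section \ref{sec:con} factors quasiseparable matrices of norm at most one. Section \ref{sec:main} proves the main theorem and gives the algorithm. Section \ref{sec:cond} compares the resulting condition numbers with the known ones. Section \ref{sec:lim} describes two obstructions to stronger statements, and Section \ref{sec:end} concludes.

{\bf Notations.} Throughout, $n\ge2$ and $r,w\ge1$. Logarithms are to base two, and the constants in $\Oh(\cdot)$ are absolute. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\|M\|_{\max}=\max_{i,j}|M_{ij}|$, $\kappa(M)=\|M\|\|M^{-1}\|$, and $M^\dagger$ for the Moore--Penrose inverse. The symbols $|\cdot|$ and $\le$ act entrywise, and $\preceq$ is the positive semidefinite order. For index sets $J$ and $K$, $M_{JK}$ is the corresponding submatrix and $E_J$ consists of the columns $e_j$, $j\in J$, of the identity. Rows and columns always stay in increasing order of their indices, also in direct sums over interleaved index sets.

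\section{Preliminaries}\label{sec:pre}

In this section we recall the algebra of quasiseparable matrices and introduce the products used to represent them.

\begin{definition}
The \emph{order} $\ord(A)$ of $A\in\R^{n\times n}$ is the largest rank of the blocks $A(i+1:n,1:i)$ and $A(1:i,i+1:n)$, $1\le i<n$. \emph{Generators of order $\rho$} are row vectors $p_i,g_i$ and column vectors $q_i,h_i$ of length $\rho$, matrices $a_i,b_i\in\R^{\rho\times\rho}$ and scalars $d_i$ such that
\[
A_{ij}=p_ia_{i-1}\cdots a_{j+1}q_j\ \ (i>j),\qquad A_{ii}=d_i,\qquad A_{ij}=g_ib_{i+1}\cdots b_{j-1}h_j\ \ (i<j).
\]
\end{definition}

Generators of order $\rho$ exist exactly when $\rho\ge\ord(A)$. The following facts are standard \cite{DV,EGH}.

\begin{lemma}\label{le:qs}
The order is subadditive under sums and products, and is unchanged by transposition and inversion. It does not increase under multiplication by a diagonal matrix, passage to a principal submatrix, or insertion of a zero row and column with the same index. The Cholesky factor and the Schur complements of a positive definite matrix $H$ have order at most $\ord(H)$.

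For $N\times N$ matrices given by generators of order $\Oh(w)$, sums, products, inverses, principal submatrices, unpivoted triangular factorizations, and generators of minimal order can be computed in $\Oh(w^3N)$ operations.
\end{lemma}

Operation counts refer to exact real arithmetic with square roots, comparisons and uniform random numbers. A dense SVD of size $s$ is charged $\Oh(s^3)$ operations.

\begin{definition}\label{def:gd}
A \emph{layer} is a matrix of one of the following types.
\begin{itemize}
\item A product of rotations $\frac1{\sqrt{1+l^2}}\left[\begin{smallmatrix}1&-l\\ l&1\end{smallmatrix}\right]$ in disjoint coordinate planes. Its parameters are the tangents $l$.
\item A diagonal matrix. Some diagonal entries are parameters and the others equal $1$.
\item A signed permutation matrix, which has no parameters.
\end{itemize}
A \emph{Givens-diagonal representation} of $M$ is a factorization $M=L_1\cdots L_d$ into layers. Its \emph{depth} is $d$, and its \emph{size} is the length of the vector $\Omega$ of all parameters. The products $L_1\cdots L_k$ are its \emph{prefixes}, and the products $L_{k+1}\cdots L_d$ are its \emph{suffixes}.
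\end{definition}

The use of tangents follows \cite{DP1}. Every number other than $0$ and $\pm1$ that specifies such a product is a parameter, and will be perturbed. By absorbing quarter turns into signed permutations, we always arrange that $|l|\le1$ in unperturbed representations.

A representation of a nonsingular $M$ gives one of $M^{-1}$ by reversing and inverting the layers. This negates the tangents and replaces the diagonal parameters by their reciprocals. The signed permutations can all be moved to one end, so a representation of size $s$ applies $M$ or $M^{-1}$ to a vector in $\Oh(n+s)$ operations.

Representations of the blocks of a direct sum can be run side by side. The sizes add, and after padding with identity layers the depth is at most three times the largest depth. Every orthogonal $s\times s$ matrix has a representation without diagonal layers of size $\Oh(s^2)$ and depth $\Oh(s)$ \cite{SK}.

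\begin{lemma}\label{le:pert}
Let $M=L_1\cdots L_d$ be a Givens-diagonal representation, and let $|\delta\Omega|\le\eta|\Omega|$ with $\eta\le1/2$. Then each layer $L_k$ becomes $(I+\Delta_k)L_k$ with $\|\Delta_k\|\le\eta$. If the prefixes $P_k=L_1\cdots L_k$, $0\le k<d$, are nonsingular with $\kappa(P_k)\le\Gamma$, and if $\Gamma d\eta\le1$, then
\[
M(\Omega+\delta\Omega)=(I+E)M,\qquad \|E\|\le2\Gamma d\eta .
\]
\end{lemma}

\begin{proof}
The first claim is clear for diagonal layers. For $|\delta|\le1/2$, the derivative of $\arctan(l(1+\delta))$ with respect to $\delta$ has modulus at most $1/(2(1+\delta))\le1$. Hence each angle changes by at most $\eta$. Induction on $d$ gives
\[
\prod_{k=1}^d(I+\Delta_k)L_k=\Big(\prod_{k=1}^d\big(I+P_{k-1}\Delta_kP_{k-1}^{-1}\big)\Big)M,
\]
so $\|E\|\le(1+\Gamma\eta)^d-1\le2\Gamma d\eta$.
\end{proof}

\section{Givens-diagonal representations of quasiseparable contractions}\label{sec:con}

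In this section we factor a quasiseparable matrix of norm at most one so that no prefix or suffix is large. The recursion resembles the ULV factorization \cite{CGP}. We compress on both sides at once, which prevents the bounds from compounding from one round to the next.

\begin{theorem}\label{th:con}
Let $T\in\R^{N\times N}$ be nonsingular, with $\|T\|\le1$ and $\ord(T)\le w$. Then $T$ has a Givens-diagonal representation of size $\Oh(wN)$ and depth $\Oh(w\log 2N)$ in which every prefix and every suffix has norm at most $2$. If $T$ is orthogonal, no diagonal layers are needed. The representation can be computed from generators of order $w$ in $\Oh(w^3N)$ operations.
\end{theorem}

\begin{proof}
We may assume $w\le N$. Divide the indices into $\lceil N/(4w)\rceil$ consecutive groups of size at most $4w$. We use only that $T$ is a nonsingular contraction and that, at each boundary between groups, its two off-diagonal blocks have rank at most $w$.

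\emph{One round.} Merge adjacent groups in pairs, leaving the last one alone if their number is odd. For a merged group $g$, the blocks $T_{gg^c}$ and $T_{g^cg}$ have rank at most $2w$. Choose $F_g$ with at most $2w$ columns and $K_g$ with at most $2w$ rows such that
\[
\range T_{gg^c}\subseteq\range F_g,\qquad \ker K_g\subseteq\ker T_{g^cg}.
\]
Take both empty if $g$ is the only group. The subspace
\[
\mathcal C_g=\{x\in\R^g:\ K_gx=0,\ F_g^\top T_{gg}x=0\}
\]
has codimension at most $4w$. Its image $\mathcal R_g=T\mathcal C_g$ lies in $\R^g$ and has the same dimension. Moreover, $y^\top T_{gg^c}=0$ for all $y\in\mathcal R_g$.

Choose orthogonal matrices $\Phi_g$ and $\Psi_g$ whose first $\dim\mathcal C_g$ columns span $\mathcal R_g$ and $\mathcal C_g$, respectively. Call the corresponding indices \emph{retired} and the others \emph{active}. Let $\Phi=\bigoplus_g\Phi_g$ and $\Psi=\bigoplus_g\Psi_g$. In blocks of retired and active indices,
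\begin{equation}\label{eq:round}
\Phi^\top T\Psi=\begin{bmatrix}T_{11}&T_{12}\\0&T'\end{bmatrix},\qquad
T=\Phi\begin{bmatrix}I&0\\0&T'\end{bmatrix}M,\qquad
M=\begin{bmatrix}T_{11}&T_{12}\\0&I\end{bmatrix}\Psi^\top .
\end{equation}
A retired row has no entries outside its own group. Thus $M$ is block diagonal, with nonsingular blocks of size at most $8w$. Its retired rows form a contraction and its active rows are orthonormal, so $\|M\|\le\sqrt2$.

The matrix $T'$ is a nonsingular contraction with at most $4w$ indices in each group. Its off-diagonal blocks at the remaining boundaries have rank at most $w$, because $\Phi$ and $\Psi$ act within groups. The round can therefore be repeated on $T'$.

\emph{The product.} A round with a single group retires every index. After $h=\Oh(\log(2N/w))$ rounds, with identities inserted at the indices already retired, we have
\[
T=\Phi_1\cdots\Phi_hM_h\cdots M_1 .
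\]
Let $T^{(j)}$ be the active matrix after round $j$. By \eqref{eq:round},
\[
\Phi_1\cdots\Phi_hM_h\cdots M_{j+1}=\Phi_1\cdots\Phi_j\,(I\oplus T^{(j)}),
\]
and this has norm at most $1$. In the complementary product $M_j\cdots M_1$, the rows retired in the first $j$ rounds equal the same rows of $(\Phi_1\cdots\Phi_j)^\top T$. The other rows are orthonormal, by induction on $j$. Hence $\|M_j\cdots M_1\|\le\sqrt2$.

Replace each block of each $M_j$ by its SVD, and write all the orthogonal blocks as products of rotations and signed permutations. A cut inside $M_j$ increases the two preceding bounds by a factor at most $\sqrt2$. A cut inside $\Phi_1\cdots\Phi_h$ leaves two factors of norm at most $1$. This proves the bound $2$.

Each round has depth $\Oh(w)$ and uses $\Oh(w^2)$ parameters per group. There are $\Oh(N/w)$ groups in all rounds together, which gives the size and the depth. If $T$ is orthogonal, then $T_{12}=0$ and both $M$ and $T'$ are orthogonal, so no diagonal layers occur.

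Block generators for the initial groups cost $\Oh(w^3N)$ operations. Block generators supply $F_g$ and $K_g$. Merging two groups and passing to generators of $T'$ takes a bounded number of dense operations of size $\Oh(w)$. This gives the operation count.
\end{proof}

\section{Relatively robust representations of quasiseparable matrices}\label{sec:main}

In this section we prove the main theorem. Let $H\in\R^{n\times n}$ be positive definite. A \emph{pivot order} is a listing $j_1,\dots,j_n$ of the indices. Orthogonalize $e_{j_1},\dots,e_{j_n}$ in this order, without normalization, in the inner product $x^\top Hy$. Let $z_j$ be the vector obtained from $e_j$, and put
\begin{equation}\label{eq:Z}
Z=[z_1,\dots,z_n].
\end{equation}
Then $Z^\top HZ$ is diagonal. The matrix $Z$ need not have small order.

\subsection{An arbitrary pivot order}

Although pivoting destroys the structure of $Z$, any set of consecutively computed columns spans a space with a basis of small order. The next proposition builds on this observation.

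\begin{proposition}\label{pr:piv}
Let $H$ be positive definite and $M$ nonsingular, both $n\times n$ and of order at most $w$. Take any pivot order. Let $P$ be the matrix $MZ$ with its columns scaled to unit length, and put $\kappa=\kappa(P)$. Then $P$ has a Givens-diagonal representation of size $\Oh(wn\log n)$ and depth $\Oh(w\log^2n)$ in which every prefix $L$ satisfies
\begin{equation}\label{eq:prefix}
\|L\|\le4\kappa,\qquad \|L^{-1}\|\le2\kappa^2 .
\end{equation}
If $P$ is orthogonal, no diagonal layers are needed. Given the pivot order and generators of order $w$ for $H$ and $M$, the representation can be computed in $\Oh(w^3n\log n)$ operations.
\end{proposition}

\begin{proof}
Halve the list $j_1,\dots,j_n$ repeatedly into consecutive parts, carrying singletons along unchanged. This gives a tree of height $h=\lceil\log n\rceil$, each level of which partitions the indices. For a node $K$, let $J$ be the set of all indices that precede $K$ in the list, and put
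\[
N_K=E_K-E_JH_{JJ}^{-1}H_{JK}.
\]
The columns of $N_K$ are a basis of the $H$-orthogonal complement of $\R^J$ in $\R^{J\cup K}$. This is the span of the vectors $z_j$, $j\in K$. Let
\[
G_K=N_K^\top M^\top MN_K=R_K^\top R_K,\qquad Q_K=MN_KR_K^{-1},
\]
where $R_K$ is the Cholesky factor in the natural order of the indices. The columns of $Q_K$ are an orthonormal basis of $\range(PE_K)$, and $Q_{\{j\}}=Pe_j$. When padded with zeros to size $n\times n$, the matrices $N_K$, $G_K$ and $Q_K$ have orders at most $2w$, $6w$ and $9w$, by Lemma \ref{le:qs}. These bounds do not depend on the level of $K$.

Define $P_\ell$ by $P_\ell E_K=Q_K$ for the nodes $K$ of level $\ell$. Then $P_0$ is orthogonal of order at most $9w$, and $P_h=P$. The range of $Q_K$ contains the ranges that belong to the children of $K$. Therefore
\[
P_{\ell+1}=P_\ell T_\ell,\qquad T_\ell=\bigoplus_KT_K,\qquad T_K=Q_K^\top P_{\ell+1}E_K,
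\]
where $K$ runs over level $\ell$. The matrix $P_{\ell+1}E_K$ consists of at most two blocks with orthonormal columns, each of padded order at most $9w$. Thus $\ord(T_K)\le27w$ and $\|T_K\|\le\sqrt2$.

Next, $P=P_\ell Y_\ell$ with $Y_\ell=\bigoplus_KQ_K^\top PE_K$. The block $Q_K^\top PE_K$ has the same singular values as $PE_K$, and these lie between the extreme singular values of $P$. Since $P_\ell=PY_\ell^{-1}$ and $T_\ell=Y_\ell Y_{\ell+1}^{-1}$, we obtain
\begin{equation}\label{eq:levels}
\|P_\ell\|\le\kappa,\qquad\|P_\ell^{-1}\|\le\kappa,\qquad\|T_\ell^{-1}\|\le\kappa .
\end{equation}

In the product $P=P_0T_0\cdots T_{h-1}$, write $T_\ell=(2I)\bigoplus_K(T_K/2)$. Apply Theorem \ref{th:con} to $P_0$ and to every $T_K/2$. Each level has size $\Oh(wn)$ and depth $\Oh(w\log n)$.

A prefix that ends inside $P_0$ has norm at most $2$. So has its inverse, which is the complementary suffix times $P_0^\top$. Every later prefix has the form $2P_\ell L'$, where $L'L''=T_\ell/2$ and $\|L'\|,\|L''\|\le2$. Its inverse is $L''T_\ell^{-1}P_\ell^{-1}$, so \eqref{eq:prefix} follows from \eqref{eq:levels}. If $P$ is orthogonal, then \eqref{eq:levels} shows that all $P_\ell$, and hence all $T_K$, are orthogonal. In that case we apply Theorem \ref{th:con} to $T_K$ itself.

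For the computation we keep at each node only minimal generators of the $|K|\times|K|$ matrices $G_K$ and $H_K=N_K^\top HN_K$. Both have order $\Oh(w)$. Let $K'$ and $K''$ be the first and second children of $K$, and define, in blocks indexed by them,
\[
C_K=\begin{bmatrix}I&-\big((H_K)_{K'K'}\big)^{-1}(H_K)_{K'K''}\\0&I\end{bmatrix}.
\]
The two column blocks of $N_KC_K$ are $N_{K'}$ and $N_{K''}$. The matrices kept at the children are therefore principal submatrices of $C_K^\top G_KC_K$ and $C_K^\top H_KC_K$. Also $T_K=R_KC_K(R_{K'}\oplus R_{K''})^{-1}$. By Lemma \ref{le:qs} and Theorem \ref{th:con}, the node costs $\Oh(w^3|K|)$ operations. Summing over the tree completes the proof.
\end{proof}

\begin{remark}
Take $M=A$ and $H=A^\top A$, where $A$ is nonsingular of order $r$. The proposition shows that, for every column permutation, the orthogonal factor in the QR factorization of the permuted matrix is a product of $\Oh(rn\log n)$ plane rotations and a signed permutation.
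\end{remark}

\subsection{The choice of the pivot order}

For a set $J$ of indices, put $W_J=H_{JJ}^{-1}H_{JJ^c}$. Let $\mu_k$ be the distribution on sets of size $k$ with $\mu_k(J)$ proportional to $\det H_{JJ}$, which is known as volume sampling. Part (1) of the next lemma is a standard estimate for this distribution; compare \cite{AB}. Part (2) adapts the argument of \cite{SU}.

\begin{lemma}\label{le:vol}
Let $H\in\R^{n\times n}$ be positive definite.
\begin{enumerate}
\item[\rm(1)] If $J$ has distribution $\mu_k$, then $\mathbb E\|W_J\|_F^2\le k(n-k)$.
\item[\rm(2)] There is a pivot order for which $\kappa(Z)\le n^3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Regard $H$ as the Gram matrix of vectors $v_1,\dots,v_n$. Let $i\in J$, $j\notin J$ and $J'=(J\setminus\{i\})\cup\{j\}$. The orthogonal projection of $v_j$ on the span of the vectors indexed by $J$ is $\sum_{s\in J}(W_J)_{sj}v_s$. Projection does not increase volume, so
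\[
(W_J)_{ij}^2\det H_{JJ}\le\det H_{J'J'} .
\]
Sum this inequality over $J$, $i$ and $j$. Each $J'$ occurs $k(n-k)$ times, which proves (1).

For (2) we use a theorem of Borcea, Br\"and\'en and Liggett \cite[Theorem 4.19]{BBL}; see also \cite[Proposition 2.3]{PP}. Suppose that the generating polynomial of a distribution on subsets has no zero with all variables in the open upper half-plane. The theorem states that its conditional distributions on sizes $k$ and $k+1$, when both are defined, can be coupled so that the first set is contained in the second. It applies here, because
\[
\sum_J\det H_{JJ}\prod_{j\in J}\zeta_j=\det H\cdot\det\big(H^{-1}+\diag(\zeta)\big),
\]
and a matrix with positive definite imaginary part is nonsingular.

Composing these couplings gives a random pivot order in which $J_k=\{j_1,\dots,j_k\}$ has distribution $\mu_k$ for every $k$. By (1), some pivot order satisfies $\sum_k\|W_{J_k}\|_F^2\le(n^3-n)/6$. Fix such an order.

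For $j\notin J_k$, the $H$-orthogonal projection of $e_j$ on $\R^{J_k}$ is given by column $j$ of $W_{J_k}$. Hence column $j_{k+1}$ of $Z$ consists of a $1$, zeros, and the negative of a column of $W_{J_k}$. The same projection equals $\sum_{s\le k}z_{j_s}(Z^{-1})_{j_sj}$. Comparing the entries with index $j_k$ gives $(Z^{-1})_{j_kj}=(W_{J_k})_{j_kj}$. Hence row $j_k$ of $Z^{-1}$ consists of a $1$, zeros, and a row of $W_{J_k}$. Both $\|Z\|_F^2$ and $\|Z^{-1}\|_F^2$ are therefore at most $n+(n^3-n)/6\le n^3$.
\end{proof}

\subsection{The main theorem}

\begin{theorem}\label{th:main}
Let $A\in\R^{n\times n}$ have order at most $r$. Let $p\ge1$ be an integer, and put $\theta=n^{3/p}$. Then
\[
A=UDV^\top,
\]
where $V$ is orthogonal, $D$ is diagonal and nonnegative, and the singular values of $U$ lie in $[\theta^{-1/2},\theta^{1/2}]$. The three factors have Givens-diagonal representations of total size $\Oh(prn\log n)$, and the resulting representation of $A$ satisfies \eqref{eq:rr} with $\gamma=\Oh(\theta^3pr\log^2n)$.

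In particular, $p=\lceil3\log n\rceil$ gives $\kappa(U)\le2$, size $\Oh(rn\log^2n)$ and $\gamma=\Oh(r\log^3n)$.
\end{theorem}

\begin{proof}
Assume first that $A$ is nonsingular. Put $G=(A^\top A)^p$ and $H=G^2$. The matrices $G$, $AG$ and $H$ have order at most $w=4pr$. Choose a pivot order for $H$ as in Lemma \ref{le:vol}, so that $\kappa(Z)^{1/p}\le\theta$. Write $Z^\top HZ=\Sigma^2$ with $\Sigma$ diagonal and positive. Then
\[
V=GZ\Sigma^{-1}
\]
is orthogonal. Let $S=V^\top A^\top AV$. Since $V^\top G=\Sigma Z^{-1}$ and $G$ is symmetric,
\[
S^{2p}=V^\top G^2V=\Sigma Z^{-1}Z^{-\top}\Sigma,
\qquad\text{so}\qquad
\|Z\|^{-2}\Sigma^2\preceq S^{2p}\preceq\|Z^{-1}\|^2\Sigma^2 .
\]
The L\"owner--Heinz inequality states that $0\preceq M_1\preceq M_2$ implies $M_1^t\preceq M_2^t$ for $0<t\le1$ \cite[Theorem V.1.9]{Bhatia}. With $t=1/(2p)$ it gives
\[
\alpha\Sigma^{1/p}\preceq S\preceq\beta\Sigma^{1/p},\qquad \beta/\alpha=\kappa(Z)^{1/p}\le\theta .
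\]
Let $D^2$ be the diagonal part of $S$, with $D$ positive. Then $D^2$ lies between the same two diagonal matrices, and therefore $\theta^{-1}D^2\preceq S\preceq\theta D^2$. For $U=AVD^{-1}$ we have $U^\top U=D^{-1}SD^{-1}$. This proves the claim on the singular values of $U$.

The matrices $V$ and $U$ are $GZ$ and $AGZ$ with their columns scaled to unit length. Apply Proposition \ref{pr:piv} with $M=G$ and with $M=AG$. It gives representations of size $\Oh(prn\log n)$ and of depth less than some $d=\Oh(pr\log^2n)$. The representation of $V$ has no diagonal layers. The prefixes in that of $U$ satisfy
\begin{equation}\label{eq:Upre}
\|L\|\le4\theta,\qquad\|L^{-1}\|\le2\theta^2 .
\end{equation}

If $A$ is singular, apply this construction to nonsingular matrices $A+tI$ with $t\to0$. These have order at most $r$. Only finitely many patterns of layers have depth less than $d$, so we may pass to a sequence with one fixed pattern. The tangents are bounded by $1$, and the entries of $D$ by $\|A+tI\|$. Each diagonal layer of $U$ is a quotient of two prefixes, so it and its inverse are bounded by \eqref{eq:Upre}. A subsequence of the parameter vectors thus converges. The limit is a factorization of $A$ with all the preceding bounds, including \eqref{eq:Upre}.

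Finally, put $\gamma=16\theta^3d$, and let $|\delta\Omega|\le\eta|\Omega|$ with $\gamma\eta\le1$. Lemma \ref{le:pert} with $\Gamma=8\theta^3$ shows that $UD$ becomes $(I+E)UD$ with $\|E\|\le\gamma\eta$. The same lemma with $\Gamma=1$ shows that $V$ becomes $(I+F^\top)V$ with $\|F\|\le\gamma\eta$. This is \eqref{eq:rr}.
\end{proof}

\begin{remark}
The sorted entries of $D$ equal the singular values of $A$ up to a factor $\theta^{1/2}$. For $0<\varepsilon\le1$, size $\Oh(\varepsilon^{-1}rn\log^2n)$ gives $\kappa(U)\le1+\varepsilon$. At the other extreme, $p=1$ gives size $\Oh(rn\log n)$, with $\gamma$ polynomial in $n$ and still independent of $\kappa(A)$.
\end{remark}

\subsection{Computing the representation}

The coupling in Lemma \ref{le:vol} is not constructive. We now replace it by a cheap pivot order with a weaker bound, and compensate with a larger power.

\begin{theorem}\label{th:alg}
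Let $A\in\R^{n\times n}$ be nonsingular and given by generators of order $r$. In the exact arithmetic model of Section \ref{sec:pre}, a randomized algorithm computes a representation $A=UDV^\top$ as in Theorem \ref{th:main}, with $\kappa(U)\le2$, size $\Oh(rn\log^3n)$ and $\gamma=\Oh(r\log^4n)$. The output always has these properties, and the expected number of operations is
\[
\Oh\big(r^3n\log^7n\cdot\log\log(4n\kappa(A))\big).
\]
\end{theorem}

\begin{proof}
We first construct a pivot order for an $N\times N$ positive definite matrix $H$ of order at most $w$. If $N<64$, we try all orders and minimize $\|Z\|_F\|Z^{-1}\|_F$. Let $N\ge64$.

For $t>0$, draw $J$ with probability proportional to $t^{|J|}\det H_{JJ}$. This is the determinantal distribution with marginal kernel $K_t=I-(I+tH)^{-1}$. It can be sampled by symmetric Gaussian elimination on $K_t$ in the natural order \cite[Theorem 2]{Poulson}. Each pivot is the probability of including the current index, and the pivot is reduced by one if that index is rejected. Only diagonal entries are modified, so the elimination runs on generators in $\Oh(w^3N)$ operations.

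Let $\lambda_i$ be the eigenvalues of $H$. The generating function of $|J|$ is $\prod_i(1+\zeta t\lambda_i)/(1+t\lambda_i)$. Thus $|J|$ has variance at most $N/4$ and mean
\[
f(t)=\tr K_t=\sum_i\frac{t\lambda_i}{1+t\lambda_i}.
\]
We have $f(1/\tr H)\le N/2\le f(\tr H^{-1})$ and $0<tf'(t)\le N/4$. Bisection with geometric means therefore finds $t$ with $|f(t)-N/2|\le N/8$ in $\Oh(\log\log(4N\kappa(H)))$ evaluations of $f$. Each costs $\Oh(w^3N)$ operations.

With this $t$, sample until
\[
N/4\le|J|\le3N/4\qquad\text{and}\qquad\|W_J\|_F\le N .
\]
By Chebyshev's inequality, the first test fails with probability at most $16/N\le1/4$. Conditioning on $|J|$ in Lemma \ref{le:vol}(1) gives $\mathbb E\|W_J\|_F^2\le N^2/4$, so the second test fails with probability at most $1/4$. It is evaluated as $\tr(W_J^\top W_J)$ by Lemma \ref{le:qs}. The expected number of trials is at most two.

Place $J$ before $J^c$. Order $J$ recursively for $H_{JJ}$, and order $J^c$ recursively for the Schur complement of $H_{JJ}$. Both matrices have order at most $w$ and condition number at most $\kappa(H)$. If $Z'$ and $Z''$ are their matrices \eqref{eq:Z}, then, in blocks indexed by $J$ and $J^c$,
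\[
Z=\begin{bmatrix}I&-W_J\\0&I\end{bmatrix}\begin{bmatrix}Z'&0\\0&Z''\end{bmatrix}.
\]
Each level of the recursion multiplies the bounds for $\|Z\|$ and $\|Z^{-1}\|$ by at most $1+N$. Starting from $N=n$ there are $\Oh(\log n)$ levels. Hence $\log\kappa(Z)\le c\log^2n$, with an absolute constant $c$.

Take $p=\lceil c\log^2n\rceil$, and use this pivot order for $H=(A^\top A)^{2p}$ in the proof of Theorem \ref{th:main}. That proof then applies with $\theta=2$. We have $w=\Oh(r\log^2n)$ and $\kappa(H)=\kappa(A)^{4p}$, and the powers are formed by repeated squaring. The pivot order costs $\Oh(w^3n\log n\cdot\log\log(4n\kappa(A)))$ expected operations. This bound also covers the two applications of Proposition \ref{pr:piv}.
\end{proof}

\section{Relationships between condition numbers}\label{sec:cond}

In this section we first consider \eqref{eq:mul} with $A$ nonsingular and $B\ne0$. For a differentiable parameterization $A=A(\Omega)$, the structured componentwise condition number of \cite{MDY}, with the natural weights, is
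\begin{multline*}
\cond_\Omega(A,B)=\lim_{\eta\to0}\sup\Big\{\frac{\|\delta X\|_{\max}}{\eta\|X\|_{\max}}:\ A(\Omega+\delta\Omega)(X+\delta X)=B+\delta B,\\
|\delta\Omega|\le\eta|\Omega|,\ |\delta B|\le\eta|B|\Big\}.
\end{multline*}
Taking $\delta\Omega=0$ shows that every parameterization satisfies
\begin{equation}\label{eq:K0}
\cond_\Omega(A,B)\ge\cond_0(A,B):=\frac{\big\||A^{-1}||B|\big\|_{\max}}{\|X\|_{\max}} .
\end{equation}
The next theorem shows that one representation of linear size approaches this bound for every $B$.

\begin{theorem}\label{th:lin}
Let $A\in\R^{n\times n}$ be nonsingular and of order at most $r$. Then $A$ has a Givens-diagonal representation $\Omega_*$ of size $\Oh(rn)$ such that, for every $m$, every nonzero $B\in\R^{n\times m}$ and every differentiable parameterization $\Omega$ of $A$,
\[
\cond_{\Omega_*}(A,B)\le c\,rn\log n\;\cond_0(A,B)\le c\,rn\log n\;\cond_\Omega(A,B),
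\]
where $c$ is an absolute constant.
\end{theorem}

\begin{proof}
Let $S=\diag(\sqrt n\,\|A^{-1}e_j\|)$ and $T=A^{-1}S^{-1}$. Then $\|T\|\le\|T\|_F=1$ and $\ord(T)\le r$. Represent $T$ by Theorem \ref{th:con}, with depth $d=\Oh(r\log n)$. Invert the resulting representation of $A^{-1}=TS$ to obtain $\Omega_*$.

A relative perturbation $\eta$ of $\Omega_*$ is a relative perturbation $\eta+\Oh(\eta^2)$ of the parameters of $TS$. All prefixes and suffixes of $T$ have norm at most $2$, so Lemma \ref{le:pert} gives $\|\delta T\|\le4d\eta$ to first order. For a column $b$ of $B$, again to first order,
\[
\delta x=\delta T\,Sb+A^{-1}\big(S^{-1}\delta S\,b+\delta b\big).
\]
The last term is bounded entrywise by $2\eta|A^{-1}||b|$. For the other term,
\[
\|Sb\|^2=n\sum_{i,j}\big((A^{-1})_{ij}b_j\big)^2\le n^2\big\||A^{-1}||b|\big\|_\infty^2 .
\]
Taking the maximum over the columns gives $\cond_{\Omega_*}\le(4dn+2)\cond_0$. The second inequality is \eqref{eq:K0}.
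\end{proof}

The same $\Oh(rn)$ numbers give explicit products for both $A$ and $A^{-1}$. The comparison covers the entries, the Givens-vector parameters, and generators of any order. No inequality holds in the opposite direction for any of these, as a simple example shows.

\begin{example}
If each column of $B$ has one nonzero entry, then $\cond_0(A,B)=1$. Thus $\cond_{\Omega_*}(A,B)=\Oh(rn\log n)$ for every nonsingular $A$ of order $r$. Now take $B=I$, and let $A$ be a direct sum of copies of $\left[\begin{smallmatrix}1&1\\1&1+\varepsilon\end{smallmatrix}\right]$ with $\varepsilon>0$. The diagonal entries of $A$ are independent parameters in each of the three classical representations. Perturbing them alone shows that each of the three condition numbers is at least
\[
\frac{\big\||A^{-1}|\diag(|A_{ii}|)|X|\big\|_{\max}}{\|X\|_{\max}}=\frac{2+\varepsilon}{\varepsilon},
\]
which is unbounded as $\varepsilon\to0$.
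\end{example}

The representation of Theorem \ref{th:main} is larger, but serves many problems at once. Deductions of the following kind from \eqref{eq:rr} belong to multiplicative perturbation theory \cite{CCDM,DM,EI}, and we include the short proofs.

\begin{theorem}\label{th:cons}
Let $A\in\R^{n\times n}$ have order at most $r$. Let $\Omega$ be the representation of Theorem \ref{th:main} with $\gamma=\Oh(r\log^3n)$. Suppose that $|\delta\Omega|\le\eta|\Omega|$ and $\xi:=\gamma\eta\le1/4$, and put $\widetilde A=A(\Omega+\delta\Omega)$.
\begin{enumerate}
\item[\rm(1)] For every $k$, $(1-\xi)^2\sigma_k(A)\le\sigma_k(\widetilde A)\le(1+\xi)^2\sigma_k(A)$. In particular, the rank is preserved.
\item[\rm(2)] For every $B$, the minimum norm least squares solutions satisfy
\[
\|\widetilde A^\dagger B-A^\dagger B\|_F\le7\xi\,\|A^\dagger\|\|B\|_F .
\]
\item[\rm(3)] A simple eigenvalue $\lambda$ with unit right and left eigenvectors $x$ and $y$ changes, to first order in $\eta$, by at most $2\xi|\lambda|/|y^*x|$.
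\item[\rm(4)] Let $A$ and $C$ be symmetric positive definite. Let $C$ also have a representation that satisfies \eqref{eq:rr} with constant $\gamma$, and perturb it by relative amounts at most $\eta$. Then, to first order in $\eta$, the solution of $AX+XC=B$ satisfies
\[
\|\delta X\|_F\le\frac{4\xi\,\|B\|_F}{\lambda_{\min}(A)+\lambda_{\min}(C)} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\widetilde A=(I+E)A(I+F)$ with $\|E\|,\|F\|\le\xi$. Part (1) follows from the minimax characterization of singular values. It also gives $\|\widetilde A^\dagger\|\le2\|A^\dagger\|$.

For (2), use the identity
\[
\widetilde A^\dagger-A^\dagger=-\widetilde A^\dagger(\widetilde A-A)A^\dagger+\widetilde A^\dagger(I-AA^\dagger)-(I-\widetilde A^\dagger\widetilde A)A^\dagger .
\]
Since $\widetilde A-A=EA+\widetilde A(I+F)^{-1}F$, the first term has norm at most $(2+\frac43)\xi\|A^\dagger\|$. A unit vector in $\range\widetilde A=(I+E)\range A$ lies within $\frac43\xi$ of $\range A$. Hence the second term has norm at most $\frac83\xi\|A^\dagger\|$. A unit vector in $\range A^\top$ lies within $\xi$ of $\range\widetilde A^\top$, so the third term has norm at most $\xi\|A^\dagger\|$. The three bounds sum to $7\xi\|A^\dagger\|$.

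For (3), the first order change is $y^*(EA+AF)x/(y^*x)=\lambda\,y^*(E+F)x/(y^*x)$.

For (4), let $\mathcal L(X)=AX+XC$, and let $C$ become $(I+E')C(I+F')$. To first order,
\[
\delta X=-\mathcal L^{-1}\big(EAX+AFX+XE'C+XCF'\big).
\]
The operators $X\mapsto AX$ and $X\mapsto XC$ commute, are positive definite, and have sum $\mathcal L$. The product of either one with $\mathcal L^{-1}$ therefore has norm at most $1$. In particular, $\|AX\|_F$ and $\|XC\|_F$ are at most $\|B\|_F$. Each of the four terms thus contributes at most $\xi\|\mathcal L^{-1}\|\|B\|_F$.
\end{proof}

In (2) and (4), a perturbation of $B$ alone with $\|\delta B\|_F=\eta\|B\|_F$ can produce the stated error divided by $7\gamma$ and $4\gamma$, respectively. The terms in $\kappa(A)$ and $\kappa(A)^2$ of the usual least squares bound are absent.

\begin{remark}
Once $\Omega$ is known to working precision $u$, this accuracy is attained when solving \eqref{eq:mul}. In the absence of underflow and overflow, applying a layer to a vector in floating-point arithmetic multiplies the layer by some $I+\Delta$ with $\|\Delta\|=\Oh(u)$, where $\Delta$ is diagonal for a diagonal layer. The product identity in Lemma \ref{le:pert} holds for arbitrary $\Delta_k$. Hence, if $A$ is nonsingular and $\gamma u$ is below a small absolute constant, each computed column satisfies $(I+E)A(I+F)\widehat x=b$ with $\|E\|,\|F\|=\Oh(\gamma u)$. Its error is $\Oh(\gamma u)\|A^{-1}\|\|b\|$.
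\end{remark}

\section{Two obstructions}\label{sec:lim}

In this section we explain why we used multiplicative perturbations, and why a logarithm appears in the size.

With generators of order one, every entry is a product of at most $n$ parameters. Therefore
\begin{equation}\label{eq:entry}
\sum_{\omega\in\Omega}\Big|\omega\frac{\partial A}{\partial\omega}\Big|\le\tau|A|
\end{equation}
holds with $\tau=n$. This inequality lies behind the comparisons with unstructured condition numbers in \cite{DP1,DP2,MDY}. It cannot be extended to order two, even with highly redundant generators. The counting of transcendence degrees in the proof comes from Fiorini, Rothvo\ss{} and Tiwary \cite{FRT}.

\begin{proposition}
For every even $n\ge4$ there is a nonsingular $A\in\R^{n\times n}$ of order two with the following property. If generators of $A$ of order $\rho$ satisfy \eqref{eq:entry} for some finite $\tau$, then $\rho\ge\sqrt{2n}-2$.
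\end{proposition}

\begin{proof}
Let $n=2k$, and let $x\in\R^k$ have algebraically independent entries over $\mathbb Q$. Put $M_{ij}=x_i-x_j$ and $A=\left[\begin{smallmatrix}I&0\\M&I\end{smallmatrix}\right]$. The generators give $M=PQ$, where $P$ has rows $p_ia_{i-1}\cdots a_{k+1}$ for $i>k$, and $Q$ has columns $a_k\cdots a_{j+1}q_j$ for $j\le k$. Multiplying row $s$ of $a_k$ and entry $s$ of $q_k$ by $1+\delta$ changes $M_{jj}=0$ by $\delta P_{js}Q_{sj}$. By \eqref{eq:entry}, row $j$ of $P$ thus vanishes on the support $S_j$ of $Qe_j$.

For $v\in\range Q$ we have $Pv=\alpha(v)x-\beta(v)\mathbf 1$, where $\mathbf 1$ is the vector of ones and $\alpha,\beta$ are linear. If $v$ is also supported in $S_j$, then $(Pv)_j=0$, so $\beta(v)=x_j\alpha(v)$. Moreover, $\alpha(Qe_j)=1$.

The subspace $\mathcal G=\{(v,\alpha(v),\beta(v)):v\in\range Q\}$ of $\R^{\rho+2}$ has a reduced echelon basis with at most $(\rho+2)^2/4$ entries other than $0$ and $1$. Let $\mathbb F$ be the field that they generate. The part of $\mathcal G$ on which $v$ is supported in $S_j$ has a basis over $\mathbb F$, and some vector of this basis has $\alpha(v)\ne0$. Hence $x_j\in\mathbb F$ for every $j$. It follows that $k\le(\rho+2)^2/4$.
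\end{proof}

For a permutation $\pi$, let $N_\pi$ be the matrix with $(a,b)$ entry $1$ if $a>b$ and $\pi(a)>\pi(b)$, and $0$ otherwise. Multiplication by $N_\pi$ computes the dominance sums of $n$ points in the plane. A rank-revealing decomposition of linear size would give programs of linear length that approximate these sums arbitrarily well.

\begin{proposition}\label{pr:dom}
Fix $n$, $s$ and $\tau$. Suppose that every nonsingular $n\times n$ matrix of order at most one equals $UDY$, where $D$ is diagonal, $\kappa(U),\kappa(Y)\le\tau$, and $U$ has a Givens-diagonal representation of size at most $s$. Then every $N_\pi$ is a limit of matrices that can be applied with $\Oh(s+n)$ additions and multiplications by scalars.
\end{proposition}

\begin{proof}
Let $C$ have unit diagonal, entries $C_{ab}=\varepsilon$ when $\pi(a)>\pi(b)$, and zeros elsewhere. For small $\varepsilon$, its unit lower triangular LU factor is $L=I+\varepsilon N_\pi+o(\varepsilon)$. Put $\Phi=\diag(\varphi^a)$ and $\Sigma=\diag(t^{-a})$. After a symmetric permutation, $\Phi^{-1}C\Sigma$ has order one. Thus $\Phi^{-1}C\Sigma=UDY$ as in the hypothesis. At the cost of $n$ more parameters, we may assume that $\|U\|=\|Y\|=1$ and that $|D_{aa}|$ is nonincreasing.

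Fix $\varepsilon$ and $\varphi$, and let $t\to\infty$. Since $|D_{aa}|\le\tau^2\sigma_a(\Phi^{-1}C\Sigma)$, the numbers $t^aD_{aa}$ stay bounded. So the strictly lower triangular part of $U^{-1}\Phi^{-1}C=DY\Sigma^{-1}$ tends to zero. A limit point $U_\varphi$ of $U$ therefore has the form $(\Phi^{-1}L\Phi)R_\varphi$, with $R_\varphi$ upper triangular.

Now let $\varphi\to\infty$. Then $\Phi^{-1}L\Phi\to I$, while $\|U_\varphi\|=1$ and $\kappa(U_\varphi)\le\tau$. Along a subsequence, $R_\varphi$ tends to a nonsingular upper triangular $R$, and
\[
\Phi U_\varphi\Phi^{-1}=L\,\Phi R_\varphi\Phi^{-1}\longrightarrow L\diag(R_{aa}).
\]
Hence $L$ is a limit of the required kind, and so is $N_\pi=\lim_{\varepsilon\to0}(L-I)/\varepsilon$.
\end{proof}

With additions and subtractions alone, planar range sums need a superlinear number of operations \cite{Chazelle}. That bound does not cover arbitrary scalars or limits. Proposition \ref{pr:dom} is therefore evidence against linear size in Theorem \ref{th:main}, but not a proof that it is impossible.

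\section{Concluding remarks}\label{sec:end}

Every real quasiseparable matrix of fixed order has an exact representation of nearly linear size whose parameters act on it multiplicatively, with a polylogarithmic constant. The sensitivity of small singular values to the entries or generators is thus a property of those representations, and it can be removed at a polylogarithmic cost in storage. Hierarchical matrices on a balanced tree with off-diagonal blocks of rank $k$ have order $\Oh(k\log n)$, so the results apply to them as well.

Three questions remain open. The first is whether \eqref{eq:rr} can be achieved with $\Oh(rn)$ parameters by a product that is not a rank-revealing decomposition. The second is whether symmetric indefinite matrices have a version of the form $UDU^\top$. The third is how much precision the conversion in Theorem \ref{th:alg} requires in floating-point arithmetic.

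\end{document}
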